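# THE MINIMUM PRINCIPLE FOR UNIFORMLY MONOTONE EVOLUTION EQUATIONS WITH DEGENERATE LINEARIZATION

Claude

*Autonomous unpublished manuscript*

We prove a Pontryagin minimum principle for Lagrange problems governed by $\dot x+A(t,x,u)=0$, where $A$ is uniformly monotone with exponent $r\ge 2$ and has growth of order $r-1$. The control sets may be nonconvex, and the endpoints lie in a convex set of finite codimension with nonempty relative interior. Along the optimal pair, the cost is assumed differentiable in the state with an integrable bound, and $A$ is assumed to have a Taylor expansion with remainder of order $r-1$. We show that this order cannot be lowered. The linearization need not be coercive. The adjoint state lies in its energy space, and the minimum is taken over all control values whose effect belongs to the dual of that space. For parabolic $r$-Laplace systems with a control in the diffusion coefficient, every control value qualifies.

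AMS No.: 49K20, 49K27

KEYWORDS: evolution triple, uniformly monotone operator, degenerate adjoint equation, minimum principle, Taylor expansion

## 1. INTRODUCTION

Optimality conditions for linear systems in an evolution triple go back to Lions [11]. Papageorgiou [16, Theorem 3.2] stated them for nonlinear systems with a constraint on both endpoints. In that theorem the operator is strongly monotone, has linear growth and is continuously differentiable in state and control. The control sets and the endpoint set are convex with nonempty interior.

Nonconvex control sets and endpoint constraints of finite codimension are treated for semilinear equations by Li and Yong [9] and Fattorini [5]. An abstract version is due to Liu, Lü, Zhang and Zhang [12]. Lou [13] allowed controls in the leading term of a uniformly parabolic equation. Casas, Fernández and Yong [1] studied quasilinear parabolic equations, by differentiating the state with respect to the control where possible and by regularization otherwise. For quasilinear elliptic problems see Casas and Yong [2] and Kogut, Kupenko and Leugering [8]. The recent work of Ciotir, Forcadel, Visconti and Zidani [4] on monotone stochastic equations again assumes linear growth.

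Here we replace strong monotonicity and linear growth by uniform monotonicity with any exponent $r\ge2$ and growth of order $r-1$. For $r>2$ the linearized operator may degenerate on a rough, time dependent set. The usual uniqueness theory for the linearized equation is then unavailable, and so is the convergence of the difference quotients of the state. Theorem 3.5 gives the minimum principle without either. Its one structural assumption is a Taylor expansion of the operator along the optimal pair, with remainder of order $r-1$. Theorem 3.6 shows that the conclusion fails for every smaller order. To our knowledge both theorems are new for $r>2$.

For $r=2$ we obtain the necessary conditions of [16] in Pontryagin form, with a cost multiplier, and without convexity, interior points or differentiability in the control. We do need a bound on difference quotients that [16] does not assume. Without it the necessity part of that theorem is false (Theorem 3.6), and its sufficiency part is false as well (Remark 2). Our condition on the endpoints concerns the endpoint set alone. Unlike those of [9], [12], it does not exploit the reachable set.

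The new ingredient is a comparison between the secants and the tangent of a monotone operator (Proposition 3.2), which yields a stability estimate for the difference quotients (Proposition 3.3). The other devices are classical. We test monotonicity against fixed functions as Minty did [14], and construct adjoint states by extending a functional, as in the projection lemma of Lions [10]. We also use the chattering controls of Gamkrelidze [6], and a fixed point argument with a set of linear maps in place of a derivative, as in the work of Halkin, Warga and Sussmann (see [17]).

## 2. PRELIMINARIES

Let $T=[0,b]$ and let $X\subseteq H\subseteq X^*$ be an evolution triple. Thus $X$ is a separable reflexive Banach space, embedded continuously and densely in the Hilbert space $H$. The embedding need not be compact. The norms of $X,H,X^*$ are $\|\cdot\|,|\cdot|,\|\cdot\|_*$. We write $(\cdot,\cdot)$ for inner products, $\langle\cdot,\cdot\rangle$ for duality brackets and $\|\cdot\|_\infty$ for the norm of $C(T,H)$. For $x\in C(T,H)$ put $\mathbf e(x)=(x(0),x(b))$. The normal cone of convex analysis is denoted by $N_C$.

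Fix $2\le r<\infty$, let $r'=r/(r-1)$, and set
$$W(T)=\{x\in L^r(X):\dot x\in L^{r'}(X^*)\}.$$
This space embeds in $C(T,H)$, and its elements satisfy $\frac{d}{dt}|x|^2=2\langle\dot x,x\rangle$ [18, Proposition 23.23].

We use the following existence theorem [18, Theorem 30.A]. Let $A(t,x)$ be measurable in $t$, and monotone and demicontinuous in $x$. Suppose that $\langle A(t,x),x\rangle\ge\theta\|x\|^r$ and $\|A(t,x)\|_*\le a(t)+c\|x\|^{r-1}$, with $\theta>0$ and $a\in L^{r'}(T)$. Then $\dot x+A(t,x)=g$, $x(0)=x^0$, has exactly one solution in $W(T)$ for each $g\in L^{r'}(X^*)$ and $x^0\in H$.

The control space $Y$ is a complete separable metric space. Measurability on $T\times Y$ refers to the product of the Lebesgue and Borel $\sigma$-fields. A measurable subset of $T\times Y$ has a measurable projection on $T$, and a measurable selection over that projection [3, Theorems III.22 and III.23].

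## 3. OPTIMALITY CONDITIONS

Our problem is
$$\left\{\begin{array}{c}J(x,u)=\int_0^bL(t,x(t),u(t))\,dt\to\inf\\[2pt] \text{s.t. }\dot x(t)+A(t,x(t),u(t))=0\ \text{ a.e. on }T,\\[2pt] x(0)\in C_0,\quad (x(0),x(b))\in C,\quad u(t)\in U(t)\ \text{ a.e.}\end{array}\right\}\tag{1}$$
We assume the following.

**H(A):** *$A:T\times X\times Y\to X^*$ is measurable in $(t,u)$ and demicontinuous in $x$. There are $\theta,c_1>0$ and a measurable $a_1:T\times Y\to\mathbb R_+$ such that, for $u\in U(t)$ and $x,x'\in X$,*

(a) $\langle A(t,x',u)-A(t,x,u),x'-x\rangle\ge\theta\|x'-x\|^r$,

(b) $\|A(t,x,u)\|_*\le a_1(t,u)+c_1\|x\|^{r-1}$.

**H(L):** *$L:T\times H\times Y\to\mathbb R$ is measurable in $(t,u)$ and continuous in $x$.*

**H(U):** *The graph $GrU=\{(t,u):u\in U(t)\}$ is measurable.*

**H(C):** *$C_0\subseteq H$ is convex. $C\subseteq H\times H$ is closed and convex, its closed affine hull has finite codimension, and $C$ has nonempty interior relative to this hull.*

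Let $S_U$ be the set of measurable selections $u$ of $U$ with $a_1(\cdot,u(\cdot))\in L^{r'}(T)$. A pair $(x,u)\in W(T)\times S_U$ is *admissible* if it satisfies the constraints of (1) and $L(\cdot,x,u)$ is integrable. An admissible pair $(\bar x,\bar u)$ is *locally optimal* if, for some $\delta_0>0$, it minimizes $J$ among admissible pairs with $\|x-\bar x\|_\infty\le\delta_0$.

Smoothness is required only along $(\bar x,\bar u)$. Put
$$a_t(d)=A(t,\bar x(t)+d,\bar u(t))-A(t,\bar x(t),\bar u(t)).$$

**H(D):** *There are $K,\delta_0>0$ and $k_0\in L^1(T)$ such that for almost all $t$:*

(a) *$a_t$ has a Gâteaux derivative $B(t)\in\mathcal L(X,X^*)$ at $0$, and there is a continuous polynomial $P_t:X\to X^*$ of degree at most $r-1$, with $P_t(0)=0$ and $P_t'(0)=B(t)$, such that*
$$\|a_t(d)-P_t(d)\|_*\le K\|d\|^{r-1}\quad\text{for all }d\in X;\tag{2}$$

(b) *$L(t,\cdot,\bar u(t))$ is Fréchet differentiable at $\bar x(t)$, with gradient $L_x(t)\in H$, and*
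$$|L(t,\bar x(t)+d,\bar u(t))-L(t,\bar x(t),\bar u(t))|\le k_0(t)|d|\quad\text{for }|d|\le\delta_0.$$

For $r=2$, part (a) asks only for Gâteaux differentiability and a bound $\|a_t(d)\|_*\le c\|d\|$. The maps $B(\cdot)d$ and $L_x$ are measurable, being limits of difference quotients. No measurability of $P_t$ is needed. The letter $c$ denotes constants that may change from line to line.

Let $\gamma(t)=1+\|\bar x(t)\|+a_1(t,\bar u(t))^{1/(r-1)}$, so that $\gamma\in L^r(T)$. By H(A)(b) and (2), $\|P_t(d)\|_*\le c\gamma(t)^{r-1}$ for $\|d\|\le\gamma(t)$. Interpolation on the segment $[0,d]$ gives the same bound for each homogeneous part of $P_t$. By polarization,
$$\|P_t^{(j)}(0)\|\le c\,\gamma(t)^{r-1-j}\qquad(1\le j\le r-1).\tag{3}$$
In particular $B$ maps $L^r(X)$ boundedly into $L^{r'}(X^*)$.

We next define the space of adjoint states. Monotonicity gives $\langle B(t)d,d\rangle\ge0$, so
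$$\|d\|_t^2=|d|^2+\langle B(t)d,d\rangle$$
defines a pre-Hilbert norm on $X$. Let $V_t$ be the completion. Its dual $V_t^*$ consists of the $g\in X^*$ for which $\|g\|_{t,*}=\sup_{d\neq0}\langle g,d\rangle/\|d\|_t$ is finite. The supremum may be taken over a countable dense set, so it is measurable in $(t,g)$.

The *energy space* $\mathcal V$ is the completion of $L^r(X)$ for the norm $(\int_0^b\|w(t)\|_t^2dt)^{1/2}$. We have $L^2(H)\subseteq\mathcal V^*\subseteq L^{r'}(X^*)$, and we write $[g,p]$ for the duality between $\mathcal V^*$ and $\mathcal V$.

Given $p\in\mathcal V$, take $p_n\in L^r(X)$ with $\sum\|p_n-p\|_{\mathcal V}<\infty$. For almost all $t$, the sequence $p_n(t)$ has a limit $p(t)$ in $V_t$, which is independent of the choice of $p_n$ up to null sets. By Fatou's lemma $\int_0^b\|p_n(t)-p(t)\|_t^2dt\to0$. Hence
$$[g,p]=\int_0^b\langle g(t),p(t)\rangle\,dt\quad\text{if }g\in L^{r'}(X^*)\text{ and }\int_0^b\|g(t)\|_{t,*}^2dt<\infty.\tag{4}$$
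The inclusion $L^r(X)\subseteq L^2(H)$ extends to a contraction $p\mapsto\hat p$ from $\mathcal V$ into $L^2(H)$, which need not be injective. The test functions for the adjoint equation are
$$\mathcal D=\{w\in W(T):\dot w+Bw\in\mathcal V^*\}.$$
If $r=2$, then $V_t=X$, $\mathcal V=L^2(X)$, $\hat p=p$ and $\mathcal D=W(T)$.

Four propositions prepare the main theorem. In the first three, the hypotheses above are in force. A *weight* is a measurable map $\rho:T\to\mathbb R_+^{k+1}$ with $\sum_{i=0}^k\rho_i=1$.

**PROPOSITION 3.1** *Let $u_0,\dots,u_k\in S_U$ and $A_i(t,x)=A(t,x,u_i(t))$. For each weight $\rho$ and each $x^0\in H$, the problem*
$$\dot x+\sum_i\rho_i(t)A_i(t,x)=0,\qquad x(0)=x^0,$$
*has a unique solution $x\in W(T)$. If $\rho^n\to\rho$ weakly\* in $L^\infty$ and $x_n^0\to x^0$ in $H$, then the corresponding solutions $x_n$ converge to $x$ in $C(T,H)$ and in $L^r(X)$.*

*Proof* Apply the existence theorem of Section 2 after moving $\sum\rho_iA_i(t,0)$ to the right side. Testing the equation with $x_n$ and using H(A) shows that $y_n=x_n-x$ is bounded in $W(T)$. Moreover,
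$$\tfrac12|y_n(t)|^2+\theta\int_0^t\|y_n\|^rds\le\tfrac12|y_n(0)|^2+\sum_i\int_0^t(\rho_i-\rho_i^n)\langle A_i(s,x),y_n\rangle\,ds.$$

For each $g\in L^{r'}(X^*)$, the sequence $\langle g,y_n\rangle$ is relatively compact in $L^1(T)$. Indeed, this holds for $g=\varphi(\cdot)z$ with $\varphi\in L^\infty(T)$ and $z\in X$, because $(z,y_n)$ is bounded in $W^{1,r'}(T)$. Such functions span a dense subspace of $L^{r'}(X^*)$, and $y_n$ is bounded in $L^r(X)$, so it holds for all $g$.

The functions $\chi_{[0,t]}\langle g,y_n\rangle$, for $t\in T$ and $n\geq1$, therefore form a relatively compact subset of $L^1(T)$. A bounded weak\* null sequence converges uniformly on such a set. So the right side above tends to zero uniformly in $t$. *Q.E.D.*

The next estimate holds uniformly in $h$, although differentiability is assumed at one point only.

**PROPOSITION 3.2** *There is $\kappa>0$ with the following property. For each $w\in L^r(X)$ there are nonnegative functions $\omega_\epsilon$, $0<\epsilon\le1$, tending to $0$ in $L^1(T)$ as $\epsilon\downarrow0$, such that for almost all $t$ and all $h\in X$,*
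$$\Big\langle\frac{a_t(\epsilon h)}{\epsilon}-B(t)w(t),\,h-w(t)\Big\rangle\ge\kappa\big\langle B(t)(h-w(t)),h-w(t)\big\rangle-\omega_\epsilon(t).\tag{5}$$

*Proof* We suppress $t$. Constants depend only on $r,\theta,c_1,K$. Put
$$e=\epsilon w,\qquad z=\epsilon(h-w),\qquad E=\langle a(e+z)-a(e),z\rangle\ge\theta\|z\|^r.$$
By Young's inequality, the left side of (5) multiplied by $\epsilon^2$ is
$$E+\langle a(e)-Be,z\rangle\ge\tfrac12E-c\|a(e)-Be\|_*^{r'}.\tag{6}$$

If $r=2$, then $\langle Bz,z\rangle\le cE$ by (3). We take $\omega_\epsilon=c\|\epsilon^{-1}a(\epsilon w)-Bw\|_*^2$. This tends to zero almost everywhere and is bounded by $cK^2\|w\|^2$.

Let $r>2$. Put $g=\gamma+\|w\|\in L^r(T)$ and $\mu=\min\{2r',r\}>2$. By (2) and (3), $\|a(e)-Be\|_*\le c\,\epsilon^{\min\{2,r-1\}}g^{r-1}$. So the last term of (6) is at most $c\epsilon^\mu g^r$ in absolute value. It suffices to prove
$$\langle Bz,z\rangle\le c(E+\epsilon^\mu g^r),\tag{7}$$
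since (5) then holds with $\omega_\epsilon=c\epsilon^{\mu-2}g^r$.

For $j=0,1,2$ and $0\le s\le1$, define
$$\psi_j(s)=\langle a(je+sz)-a(je),z\rangle,\qquad \pi_j(s)=\langle P(je+sz)-P(je),z\rangle.$$
Monotonicity gives $\psi_j\ge0$ and $\psi_1\le E$. By (2),
$$|\pi_j-\psi_j|\le cR,\qquad\text{where }R=\|e\|^r+\|z\|^r\le \epsilon^\mu g^r+E/\theta.$$
The combination $\Delta=\pi_0-2\pi_1+\pi_2$ is a third difference of $P$:
$$\Delta(s)=\int_0^1\!\!\int_0^1\!\!\int_0^s\big\langle P'''((\alpha+\beta)e+\tau z)(e,e,z),z\big\rangle\,d\tau\,d\alpha\,d\beta.$$
It vanishes if $r<4$. If $r\ge4$, then (3) and Young's inequality give
$$\begin{aligned}|\Delta|&\le c(\gamma+\|e\|+\|z\|)^{r-4}\|e\|^2\|z\|^2\\&\le cR+c\epsilon^2g^{r-2}\|z\|^2\le cR+c\epsilon^{2r/(r-2)}g^r.\end{aligned}$$
Since $2r/(r-2)\ge\mu$, in both cases we have on $[0,1]$
$$-cR\le\pi_0=\Delta+2\pi_1-\pi_2\le|\Delta|+2E+cR\le c(E+\epsilon^\mu g^r).$$
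Now $\pi_0$ is a real polynomial of degree at most $r-1$, so $|\pi_0'(0)|\le c\max_{[0,1]}|\pi_0|$. As $\pi_0'(0)=\langle Bz,z\rangle$, this proves (7). *Q.E.D.*

For $v\in S_U$ put $f_v=A(\cdot,\bar x,\bar u)-A(\cdot,\bar x,v)$. Let $\mathcal S$ consist of those $v\in S_U$ for which, with some $\delta>0$,
$$\int_0^b\Big(\|f_v(t)\|_{t,*}^2+\sup_{|d|\le\delta}|L(t,\bar x(t)+d,v(t))|\Big)dt<\infty.\tag{8}$$
Then $\bar u\in\mathcal S$. For $v\in\mathcal S$ put $l_v=\int_0^b(L(t,\bar x,v)-L(t,\bar x,\bar u))\,dt$. A *variation* is a pair $(\eta,v)\in(C_0-\bar x(0))\times\mathcal S$.

Given variations $(\eta_i,v_i)$, $1\le i\le k$, let $\Sigma=\{\sigma\in\mathbb R^k_+:\sum\sigma_i=1\}$ and
$$(\eta_\sigma,f_\sigma,l_\sigma)=\sum_i\sigma_i(\eta_i,f_{v_i},l_{v_i}).$$
For $0<\epsilon\le\frac12$, let $x_{\epsilon,\sigma}$ be the solution given by Proposition 3.1 for the controls $\bar u,v_1,\dots,v_k$, the constant weight $(1-\epsilon,\epsilon\sigma)$ and the initial value $\bar x(0)+\epsilon\eta_\sigma\in C_0$.

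On the Hilbert space $\mathcal E=H\times\mathcal V^*$ we use the continuous seminorm
$$\nu(\eta,f)=|\eta|+\inf_{g\in L^2(H)}\big(\|f-g\|_{\mathcal V^*}+\|g\|_{L^1(H)}\big).$$
Define $G:\mathcal D\to\mathcal E$ by $Gw=(w(0),\dot w+Bw)$.

**PROPOSITION 3.3** *There is a constant $M$, independent of the variations, with the following property. If $\epsilon_n\to0$, $\sigma^n\to\sigma$ and $h_n=(x_{\epsilon_n,\sigma^n}-\bar x)/\epsilon_n$, then*
$$\limsup_n\|h_n-w\|_\infty\le M\,\nu\big((\eta_\sigma,f_\sigma)-Gw\big)\quad\text{for every }w\in\mathcal D.\tag{9}$$

*Proof* By Proposition 3.1, $d_n=\epsilon_nh_n\to0$ in $L^r(X)$. Put
$$z_n=h_n-w,\qquad g_n=f_{\sigma^n}-\dot w-Bw,\qquad b_{i,n}=A(\cdot,\bar x+d_n,v_i)-A(\cdot,\bar x,v_i).$$
Subtracting the state equations gives
$$\dot z_n+(1-\epsilon_n)\Big(\frac{a_t(d_n)}{\epsilon_n}-Bw\Big)+\sum_i\sigma_i^nb_{i,n}=g_n+\epsilon_nBw.$$
We test this with $z_n$.

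Monotonicity gives $\langle b_{i,n},z_n\rangle\ge-\langle b_{i,n},w\rangle$, and the right side tends to zero in $L^1(T)$. To see this, pass from any subsequence to one along which $d_n\to0$ almost everywhere with a majorant in $L^r(T)$, and use demicontinuity and dominated convergence. Also $\epsilon_n\langle Bw,z_n\rangle=\langle Bw,d_n-\epsilon_nw\rangle\to0$ in $L^1(T)$.

Hence (5) gives, for every $g\in L^2(H)$ and uniformly in $t$,
$$\begin{aligned}|z_n(t)|^2+\kappa\int_0^t\langle Bz_n,z_n\rangle ds\le{}&|z_n(0)|^2+2\|g_n-g\|_{\mathcal V^*}\Big(\int_0^t\|z_n(s)\|_s^2ds\Big)^{1/2}\\&+2\|g\|_{L^1(H)}\|z_n\|_\infty+o(1).\end{aligned}$$
The second term on the right is at most
$$\kappa^{-1}\|g_n-g\|_{\mathcal V^*}^2+\kappa\int_0^t\big(\langle Bz_n,z_n\rangle+|z_n|^2\big)ds.$$
Gronwall's inequality now yields
$$\|z_n\|_\infty^2\le e^{\kappa b}\big(|z_n(0)|^2+\kappa^{-1}\|g_n-g\|_{\mathcal V^*}^2+2\|g\|_{L^1(H)}\|z_n\|_\infty+o(1)\big).$$
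Solve this quadratic inequality, let $n\to\infty$ and take the infimum over $g$. We obtain (9), with $M$ depending only on $\kappa$ and $b$. *Q.E.D.*

The last proposition is an open mapping statement of a known type (compare [17]), proved here for completeness. Let
$$\mathbb S=\{y=(y_0,\dots,y_m)\in\mathbb R^{1+m}:|y|=1,\ y_0\ge0\}.$$

**PROPOSITION 3.4** *Let $\mathbf\Lambda$ be a nonempty compact convex set of linear maps $\mathbb R^k\to\mathbb R^{1+m}$. Suppose that $\min_{\sigma\in\Sigma}y\cdot\Lambda\sigma<0$ for all $(y,\Lambda)\in\mathbb S\times\mathbf\Lambda$. Then there is $\delta>0$ such that every continuous $\Psi:\Sigma\to\mathbb R^{1+m}$ with $\operatorname{dist}(\Psi(\sigma),\mathbf\Lambda\sigma)\le\delta$ on $\Sigma$ takes a value in $(-\infty,-\delta]\times\{0\}$.*

*Proof* By compactness, all the minima are at most $-2\delta$ for some $\delta>0$. By separation, each closed convex set $\Lambda\Sigma+(\mathbb R_+\times\{0\})$ then contains the closed ball of radius $2\delta$ about $0$.

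Consider the compact convex set $\Sigma\times\mathbf\Lambda\times\{|z|\le\delta\}$. To a point $(\sigma,\Lambda,z)$ of it assign all its points $(\sigma',\Lambda',z')$ such that
$$\Lambda\sigma'+z\in(-\infty,-\delta]\times\{0\},\qquad\Lambda'\sigma+z'=\Psi(\sigma).$$
This multifunction has nonempty convex values and a closed graph. By Kakutani's theorem [7] it has a fixed point, and there $\Psi(\sigma)\in(-\infty,-\delta]\times\{0\}$. *Q.E.D.*

We can now state the main result.

**THEOREM 3.5** *Let H(A), H(L), H(U), H(C) hold, and let $(\bar x,\bar u)$ be a locally optimal pair of (1) satisfying H(D). Then there exist $\lambda\ge0$ and $c^*\in N_C(\mathbf e(\bar x))$, not both zero, elements $p_0,p_b\in H$, and $p\in\mathcal V$ with $\hat p\in L^\infty(H)$, with the following properties.*

(i) *The adjoint equation holds in the form*
$$[\dot w+Bw,p]+\lambda\int_0^b(L_x,w)\,dt=(p_b,w(b))-(p_0,w(0))\quad\text{for all }w\in\mathcal D.\tag{10}$$

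(ii) *For almost all $t$, the inequality*
$$\begin{aligned}&\lambda\big(L(t,\bar x(t),v)-L(t,\bar x(t),\bar u(t))\big)\\&\qquad+\big\langle A(t,\bar x(t),v)-A(t,\bar x(t),\bar u(t)),p(t)\big\rangle\ge0\end{aligned}\tag{11}$$
*holds for every $v\in U(t)$ with $A(t,\bar x(t),v)-A(t,\bar x(t),\bar u(t))\in V_t^*$. For $r=2$ this is every $v\in U(t)$.*

(iii) $(p_0,-p_b)\in c^*+N_{C_0}(\bar x(0))\times\{0\}$.

*Suppose in addition that $|\langle B(t)y,z\rangle|\le c\|y\|_t\|z\|_t$, as is the case if $B(t)$ is symmetric or if $r=2$. Then $\hat p\in W^{1,1}(T,X^*)$ is weakly continuous into $H$, $\hat p(0)=p_0$, $\hat p(b)=p_b$, and*
$$-\frac{d\hat p}{dt}+B(t)^*p(t)+\lambda L_x(t)=0\quad\text{a.e. on }T,\tag{12}$$
*where $\langle B(t)^*p(t),y\rangle=\langle B(t)y,p(t)\rangle$ for $y\in X$.*

*Proof* *Step 1: a compact set of candidate multipliers.* Let $\bar\xi=\mathbf e(\bar x)$, let $\bar\xi+Z_0$ be the closed affine hull of $C$, and let $e_1,\dots,e_m$ be an orthonormal basis of $Z_0^\perp$, with $m=0$ allowed. The closed convex set $C+Z_0^\perp$ has an interior point $\tilde\xi$. Let $\phi+1$ be its Minkowski functional centred at $\tilde\xi$. Then
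$$C=\{\xi:\phi(\xi)\le0,\ (e_j,\xi-\bar\xi)=0\text{ for }1\le j\le m\}.$$

The function $\Phi(s,\xi)=\max\{s,\phi(\xi)\}$ is convex and Lipschitz. It vanishes at $(0,\bar\xi)$, is nonpositive on $(-\infty,0]\times(C+Z_0^\perp)$, and is negative at $(-1,\tilde\xi)$. Therefore
$$0\notin\partial\Phi(0,\bar\xi)\subseteq\mathbb R_+\times(N_C(\bar\xi)\cap Z_0).\tag{13}$$

For $\zeta=(\lambda,c^*)\in\mathbb R\times(H\times H)$ define
$$\ell_\zeta(w)=\lambda\int_0^b(L_x,w)\,dt+(c^*,\mathbf e(w)).$$
Put $\zeta^j=(0,e_j)$ for $1\le j\le m$. Choose $R$ such that $|\ell_\zeta(w)|\le R\|w\|_\infty$ for these $\zeta^j$ and for every subgradient $\zeta$ of $\Phi$ at any point.

Let $\mathcal P$ be the set of tuples $\pi=(\zeta^0,F^0,\dots,F^m)$ with $\zeta^0\in\partial\Phi(0,\bar\xi)$, $F^j\in\mathcal E^*$ and
$$|F^j|\le RM\nu,\qquad F^j(Gw)=\ell_{\zeta^j}(w)\quad(w\in\mathcal D,\ 0\le j\le m).$$
This set is bounded, closed and convex in a Hilbert space, hence weakly compact. With $\lambda^0$ the first component of $\zeta^0$, put
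$$\Lambda_\pi(\eta,v)=\big(\lambda^0l_v+F^0(\eta,f_v),\,F^1(\eta,f_v),\dots,F^m(\eta,f_v)\big).$$

*Step 2: approximation of the difference quotients.* Fix variations $(\eta_i,v_i)$, $1\le i\le k$. Let $\mathbf\Lambda$ be the compact convex set of maps $\sigma\mapsto\sum\sigma_i\Lambda_\pi(\eta_i,v_i)$, $\pi\in\mathcal P$. Choose a radius $\delta_1>0$ that is valid for local optimality, for H(D)(b), and for all $v_i$ in (8). By Proposition 3.1, $\sup_\sigma\|x_{\epsilon,\sigma}-\bar x\|_\infty\le\delta_1/2$ for small $\epsilon$. For such $\epsilon$ define
$$s_{\epsilon,\sigma}=\int_0^b\Big((1-\epsilon)L(t,x_{\epsilon,\sigma},\bar u)+\epsilon\sum_i\sigma_iL(t,x_{\epsilon,\sigma},v_i)\Big)dt-J(\bar x,\bar u),$$
$$\Psi_\epsilon(\sigma)=\frac1\epsilon\Big(\Phi\big(s_{\epsilon,\sigma},\mathbf e(x_{\epsilon,\sigma})\big),\ \big(e_j,\mathbf e(x_{\epsilon,\sigma})-\bar\xi\big)_{1\le j\le m}\Big).$$
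We claim that $\mathcal P\neq\emptyset$ and
$$\sup_{\sigma\in\Sigma}\operatorname{dist}(\Psi_\epsilon(\sigma),\mathbf\Lambda\sigma)\to0\quad\text{as }\epsilon\downarrow0.\tag{14}$$
It suffices to show that, whenever $\epsilon_n\to0$ and $\sigma^n\to\sigma$, a subsequence of $\Psi_{\epsilon_n}(\sigma^n)$ converges to a point of $\mathbf\Lambda\sigma$.

By (9) with $w=0$, the quotients $h_n$ are bounded in $C(T,H)$. So H(D)(b), (8) and dominated convergence give
$$s_{\epsilon_n,\sigma^n}/\epsilon_n=\int_0^b(L_x,h_n)\,dt+l_\sigma+o(1).$$
Apply the mean value theorem for continuous convex functions to $\Phi$. It gives subgradients $\zeta_n=(\lambda_n,c_n^*)$, at points converging to $(0,\bar\xi)$, such that the first component of $\Psi_{\epsilon_n}(\sigma^n)$ is
$$\ell_{\zeta_n}(h_n)+\lambda_nl_\sigma+o(1).$$
The other components are $\ell_{\zeta^j}(h_n)$.

Along a subsequence, $\zeta_n$ converges weakly to some $\zeta^0\in\partial\Phi(0,\bar\xi)$, $\ell_{\zeta_n}(h_n)\to\tau_0$, and $\ell_{\zeta^j}(h_n)\to\tau_j$ for $j\ge1$. Since $\ell_{\zeta_n}(w)\to\ell_{\zeta^0}(w)$ for fixed $w$, (9) implies
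$$|\tau_j-\ell_{\zeta^j}(w)|\le RM\nu\big((\eta_\sigma,f_\sigma)-Gw\big)\qquad(w\in\mathcal D,\ 0\le j\le m).$$
By homogeneity for $\alpha\ne0$, and by continuity for $\alpha=0$,
$$|\alpha\tau_j+\ell_{\zeta^j}(w)|\le RM\nu\big(\alpha(\eta_\sigma,f_\sigma)+Gw\big)\qquad(\alpha\in\mathbb R).$$
Thus $\alpha(\eta_\sigma,f_\sigma)+Gw\mapsto\alpha\tau_j+\ell_{\zeta^j}(w)$ is a well defined linear functional dominated by $RM\nu$. Extend it to $F^j$ on $\mathcal E$ by the Hahn–Banach theorem. Then $\pi=(\zeta^0,F^0,\dots,F^m)\in\mathcal P$, and $\Psi_{\epsilon_n}(\sigma^n)\to\sum\sigma_i\Lambda_\pi(\eta_i,v_i)$. This proves (14).

*Step 3: use of optimality.* We claim that some $(y,\pi)\in\mathbb S\times\mathcal P$ satisfies $y\cdot\Lambda_\pi(\eta_i,v_i)\ge0$ for all $i$. Otherwise Proposition 3.4 applies and gives a number $\delta$. Fix $\epsilon$ so small that the supremum in (14) is at most $\delta/2$.

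Divide $T$ into $N$ equal intervals. Divide each of them into consecutive pieces of relative lengths $1-\epsilon,\epsilon\sigma_1,\dots,\epsilon\sigma_k$. Let $u^N_\sigma\in S_U$ equal $\bar u,v_1,\dots,v_k$ on the respective pieces, and let $x^N_\sigma$ be its state with initial value $\bar x(0)+\epsilon\eta_\sigma$.

The indicator functions of the pieces form a weight that depends continuously on $\sigma$ in $L^1$. If $N\to\infty$ and $\sigma^N\to\sigma$, these weights converge weakly\* to $(1-\epsilon,\epsilon\sigma)$. By Proposition 3.1, (8) and dominated convergence,
$$x^N_\sigma\to x_{\epsilon,\sigma}\ \text{ in }C(T,H),\qquad J(x_\sigma^N,u_\sigma^N)-J(\bar x,\bar u)\to s_{\epsilon,\sigma},$$
uniformly in $\sigma$. For large $N$ we have $\|x_\sigma^N-\bar x\|_\infty\le\delta_1$, and both left sides are continuous in $\sigma$.

Define $\Psi$ by substituting these left sides for $x_{\epsilon,\sigma}$ and $s_{\epsilon,\sigma}$ in the formula for $\Psi_\epsilon$. For large $N$, Proposition 3.4 gives a $\sigma$ with $\Psi(\sigma)\in(-\infty,0)\times\{0\}$. Then $(x_\sigma^N,u_\sigma^N)$ is admissible and costs less than $(\bar x,\bar u)$, a contradiction.

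*Step 4: one multiplier for all variations.* The sets $\{(y,\pi):y\cdot\Lambda_\pi(\eta,v)\ge0\}$, indexed by the variations, are closed in the compact space $\mathbb S\times\mathcal P$. By Step 3 they have the finite intersection property. Take a common point and put
$$(\lambda,c^*)=\sum_{j=0}^my_j\zeta^j,\qquad F=\sum_{j=0}^my_jF^j.$$
By (13), the $\zeta^j$ are nonzero and mutually orthogonal, so $(\lambda,c^*)\ne0$. Also $\lambda\ge0$ and $c^*\in N_C(\bar\xi)$.

Write $F(\eta,g)=-(\eta^*,\eta)-[g,p]$ with $\eta^*\in H$ and $p\in\mathcal V$. Since $|F|\le c\nu$, we have $|[g,p]|\le c\|g\|_{L^1(H)}$ for $g\in L^2(H)$. Hence $\hat p\in L^\infty(H)$.

Set $(p_0,-p_b)=c^*+(\eta^*,0)$. The identity $F(Gw)=\ell_{(\lambda,c^*)}(w)$ is then (10). Moreover,
$$\lambda l_v-[f_v,p]-(\eta^*,\eta)\ge0\quad\text{for every variation }(\eta,v).\tag{15}$$
Taking $v=\bar u$ gives $\eta^*\in N_{C_0}(\bar x(0))$, which is (iii).

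*Step 5: the pointwise statements.* Discard a null set of times. Let $\Gamma$ be the set of $(t,v)\in GrU$ for which $g(t,v)=A(t,\bar x(t),v)-A(t,\bar x(t),\bar u(t))$ lies in $V_t^*$ and (11) fails. This set is measurable, because $\langle g,p(t)\rangle=\lim\langle g,p_n(t)\rangle$ for $g\in V_t^*$. By H(L), it is the union of the measurable subsets $\Gamma_N$ on which
$$\|g(t,v)\|_{t,*}+a_1(t,v)+\sup_{|d|\le1/N}|L(t,\bar x(t)+d,v)|\le N.$$
Suppose the projection of some $\Gamma_N$ has positive measure. Let $v$ be a measurable selection of $\Gamma_N$ on that projection and $v=\bar u$ elsewhere. Then $v\in\mathcal S$, and (4) gives $\lambda l_v-[f_v,p]<0$. This contradicts (15), so (ii) holds.

Finally, the additional assumption and (3) give $\|B(t)y\|_{t,*}\le c\gamma(t)^{(r-2)/2}\|y\|$. Hence $B^*p\in L^1(X^*)$, and $w=\varphi(\cdot)y\in\mathcal D$ for all $\varphi\in C^1(T)$ and $y\in X$. With these test functions, (10) gives (12) and the endpoint values. A function continuous into $X^*$ and essentially bounded in $H$ is weakly continuous into $H$. *Q.E.D.*

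The exponent in (2) is the smallest possible, even for continuously differentiable gradients on a Hilbert space.

**THEOREM 3.6** *Let $r\ge2$ and $0<s<r-1$. There is a problem (1) with an optimal pair for which no multipliers as in Theorem 3.5 exist, although all hypotheses of that theorem hold with (2) replaced by*
$$\|a_t(d)-B(t)d\|_*\le K(\|d\|^s+\|d\|^{r-1}).\tag{16}$$
*In this problem $X$ is a Hilbert space and each $A(t,\cdot,u)$ is a continuously Fréchet differentiable gradient.*

*Proof* *The case $r=2$.* Take $X=H=\mathbb R$, $b=2$ and $U=[-1,1]$. On $[0,1]$ let $y(t)=((1-s)(1-t))^{1/(1-s)}$, so that $\dot y=-y^s$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Define
$$A(t,x,u)=\begin{cases}x+\chi(|x|/y(t))\,|x|^s\operatorname{sgn}x,&t<1,\\ x,&t\ge1,\end{cases}\qquad L(t,x,u)=\begin{cases}0,&t<1,\\x,&t\ge1.\end{cases}$$
Let $C_0=\mathbb R$ and $C=[-y(0),y(0)]\times\mathbb R$.

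By comparison, every admissible state satisfies $|x|\le y$ on $[0,1]$, and so vanishes on $[1,2]$. Hence $\bar x=0$ is optimal. Along it $B=1$, and (16) holds. Both normal cones are trivial, so multipliers would have $\lambda>0$ and $p_0=p_b=0$. But then (10) with $w=e^{-t}$ gives $\lambda\int_1^2e^{-t}dt=0$.

*The case $r>2$.* Increasing $s$ strengthens (16), so we may assume $s>1$. Since $s<r-1$, we can choose $\mu$ with
$$\frac r{r-2}<\mu<\frac{s+1}{s-1}.$$
Choose $q\ge2$ so large that $\tau=(4q^{-1-s})^{1/(s-1)}$ satisfies $4\tau<q^{-\mu}$. Let $X$ and $H$ be the spaces of sequences $(x_n)_{n\ge0}$ with the norms
$$\|x\|^2=\sum q^{2n}x_n^2,\qquad |x|^2=\sum4^{-n}x_n^2.$$
Let $e_n$ be the coordinate vectors, and put $\Theta(x)=x_0-\sum_{n\ge1}x_n$.

Now let $\chi$ be smooth and odd, with $0\le\chi'\le1$, $|\chi|\le2$, and $\chi(\xi)=\xi$ for $|\xi|\le1$. Define
$$\langle A(x,u),y\rangle=\Theta(x)\Theta(y)+\sum_{n\ge1}(2\tau)^n\chi(x_n/\tau^n)\,y_n+\|x\|^{r-2}(x,y)_X-uy_0.$$
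The $n$-th term of the series has a derivative of norm at most $2^nq^{-2n}$. So $A(\cdot,u)$ is a $C^1$ gradient, and it satisfies H(A) with $\theta=2^{2-r}$. Its derivative at $0$ is
$$\langle Bx,y\rangle=\Theta(x)\Theta(y)+\sum_{n\ge1}2^nx_ny_n.$$
Since $|\chi(\xi)-\xi|\le|\xi|^s$ and $\sum_{n\ge1}(2\tau^{1-s}q^{-1-s})^n=1$, (16) holds at $\bar x=0$ with $K=1$.

Take $b=5$, $U=[0,\delta]$, $C_0=\{0\}$, $C=H\times H$ and $L(t,x,u)=x_0-(4-t)u$. We show that $(0,0)$ is optimal for small $\delta$. Let $(x,u)$ be admissible with $u\neq0$. Put $I(t)=\int_0^tu$ and $\epsilon=I(5)\le5\delta$. Choose $n\ge1$ with $q^{-\mu(n+1)}<\epsilon\le q^{-\mu n}$, and let $y(t)=I(t)(e_0+e_n)$.

As $\Theta(y)=0$, we have $\dot y+A(y,u)=g_1+g_2$, where
$$g_1=\big(u+(8\tau)^n\chi(I/\tau^n)\big)e_n\in H,\qquad g_2=\|y\|^{r-2}(y,\cdot)_X.$$
These satisfy
$$\|g_1\|_{L^1(H)}\le2^{-n}\epsilon+10(4\tau)^n,\qquad \|g_2(t)\|_*\le(2\epsilon q^n)^{r-1}.$$
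Test the equation for $x-y$ with $x-y$, and use H(A)(a) and Young's inequality. This gives
$$\begin{aligned}\|x-y\|_\infty&\le c\big(2^{-n}\epsilon+(4\tau)^n+(\epsilon q^n)^{r/2}\big)\\&\le c\,\epsilon\big(2^{-n}+(4\tau q^\mu)^n+q^{n(r-\mu(r-2))/2}\big).\end{aligned}$$
The right side is $o(\epsilon)$ as $\epsilon\to0$, uniformly in $u$. Since $\int_0^5I\,dt=\int_0^5(5-t)u\,dt$, we obtain $J(x,u)=\epsilon+o(\epsilon)$. This is positive if $\delta$ is small.

Suppose multipliers exist. Then $c^*=0$ and $p_b=0$, and we may take $\lambda=1$. The Cauchy–Schwarz inequality gives $x_0^2\le2\langle Bx,x\rangle$. Hence $|x|^2\le3\langle Bx,x\rangle$, and $\|x\|_t^2$ is equivalent to $\sum2^nx_n^2$. So $V_t$ is a fixed space $V\subseteq H$, and $\mathcal V=L^2(V)$.

As in Step 5, (10) gives $-\dot p+Bp+e_0=0$ and $p(5)=0$. The energy identity in the triple $(V,H,V^*)$ yields
$$-\tfrac12\tfrac d{dt}|p|^2+\tfrac13|p|^2\le|p|,$$
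so $|p(t)|\le3$. But (11) with $v=\delta$ requires $-(e_0,p(t))\ge4-t$, which is impossible for $t<1$. *Q.E.D.*

**Remarks.** (1) Let $r=2$, $C_0=H$ and $L_x\in L^2(H)$. Then $p\in W(T)$, and (12) and (iii) are the adjoint equation and endpoint inequality of [16], with the factor $\lambda$. Suppose also that $U(t)$ is a convex subset of a Banach space and that the data are differentiable in $u$. Then (11) implies $\langle\lambda L_u+A_u^*p,v-\bar u\rangle\ge0$ for $v\in U(t)$. In [16] the term $A_u^*p$ is printed with the opposite sign.

(2) The first example in Theorem 3.6 satisfies all hypotheses of [16, Theorem 3.2]. So a bound on $A_x$ along the optimal pair alone does not give necessity. Two scalar examples with $C_0=\mathbb R$ show why we keep $\lambda$ and claim no converse.

- Let $A=(2+u^2)x$, $L=u$, $U=[-1,1]$ and $C=(-\infty,1]\times[e^{-2b},\infty)$. The only admissible pair is $(e^{-2t},0)$, and (11) forces $\lambda=0$.
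- Let $A=(2+\cos u)x$, $L=x$, $U=[0,2\pi]$ and $C=[1,2]\times\mathbb R$. The pair $(e^{-t},\pi)$ satisfies the conditions of [16] with $p=e^{t-b}-1$, but $(e^{-3t},0)$ costs less.

(3) Suppose there are a variation $(\eta,v)$ and $w\in\mathcal D$ with $Gw=(\eta,f_v)$ and $\mathbf e(\bar x+w)\in\operatorname{int}C$. Then $\lambda>0$, since otherwise $c^*\neq0$ and (15) gives $0\le F(Gw)=(c^*,\mathbf e(w))<0$. In particular $\lambda>0$ when only the initial state is constrained, as in [15].

## 4. AN EXAMPLE

We apply Theorem 3.5 to a degenerate parabolic system whose diffusion coefficient depends on the control. Let $r>2$, let $Z\subseteq\mathbb R^N$ be bounded and open, and put $Q=(0,b)\times Z$. Let $\mathbb U$ be a compact subset of a Euclidean space. The state may be scalar or vector valued, and $D$ is the gradient in $z$. Consider
$$\left\{\begin{array}{c}\int_Ql(t,z,x,u)\,dz\,dt\to\inf\\[2pt] \text{s.t. }\partial_tx-\operatorname{div}\big(\alpha(t,z,u)|Dx|^{r-2}Dx\big)=f(t,z,u)\ \text{ in }Q,\\[2pt] x|_{\partial Z}=0,\quad x(0)\in C_0,\quad(x(0),x(b))\in C,\quad u(t,z)\in\mathbb U.\end{array}\right\}\tag{17}$$
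We assume H(C) with $H=L^2(Z)$, together with the following.

**H(α):** *$\alpha$ and $f$ are measurable in $(t,z)$ and continuous in $u$, with $0<\alpha_0\le\alpha\le\alpha_1$ and $|f|\le f_1\in L^2(Q)$.*

**H(l):** *$l$ is measurable in $(t,z)$, continuous in $(x,u)$ and $C^1$ in $x$. Moreover $|l(t,z,0,u)|\le l_0(t,z)$ and $|l_x|\le l_1(t,z)+c|x|$, with $l_0\in L^1(Q)$ and $l_1\in L^2(Q)$.*

Take $X=W_0^{1,r}(Z)$. Let $U(t)=Y$ be the set of measurable maps $Z\to\mathbb U$, with the $L^1$ metric. Put $g(\xi)=|\xi|^{r-2}\xi$ and
$$\langle A(t,x,u),y\rangle=\int_Z\big(\alpha\,g(Dx)\cdot Dy-f\cdot y\big)dz,\qquad L(t,x,u)=\int_Zl\,dz.$$
H(A) follows from H(α) and the inequality $(g(\xi)-g(\xi'))\cdot(\xi-\xi')\ge2^{2-r}|\xi-\xi'|^r$. H(L) and H(D)(b) follow from H(l).

To check H(D)(a), let $n$ be the largest integer smaller than $r-1$. The derivative $g^{(n)}$ is smooth away from $0$ and positively homogeneous of degree $r-1-n\in(0,1]$. It is therefore globally Hölder continuous with this exponent, and Taylor's formula gives
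$$\Big|g(\xi+\eta)-\sum_{j=0}^n\frac1{j!}g^{(j)}(\xi)\eta^j\Big|\le c|\eta|^{r-1}.$$
Substituting $\xi=D\bar x$ and $\eta=Dd$ and applying Hölder's inequality, we obtain (2). The linear part is the symmetric operator
$$\langle B(t)d,y\rangle=\int_Z\alpha(t,z,\bar u)\,g'(D\bar x)Dd\cdot Dy\,dz.$$

Since $|\xi|^{r-2}|\eta|^2\le g'(\xi)\eta\cdot\eta\le(r-1)|\xi|^{r-2}|\eta|^2$, the space $\mathcal V$ is the closure of $\{(w,Dw):w\in L^r(X)\}$ in
$$L^2(Q)\times L^2(Q;|D\bar x|^{r-2}dz\,dt).$$
We write its elements as $(p,Dp)$. On any open set where $|D\bar x|^{2-r}$ is locally integrable, $Dp$ is the distributional gradient of $p$, by the Cauchy–Schwarz inequality. The terms containing $Dp$ below are taken to be zero where $D\bar x=0$.

**THEOREM 4.1** *Let H(α), H(l), H(C) hold, and let $(\bar x,\bar u)$ be locally optimal for (17). Then there are $\lambda\ge0$ and $c^*\in N_C(\mathbf e(\bar x))$, not both zero, and $(p,Dp)\in\mathcal V$ with $p$ weakly continuous from $T$ into $L^2(Z)$, such that*
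$$\partial_tp+\operatorname{div}\big(\alpha(t,z,\bar u)\,g'(D\bar x)Dp\big)=\lambda\,l_x(t,z,\bar x,\bar u)$$
*in the sense of distributions on all of $Q$, and*
$$(p(0),-p(b))\in c^*+N_{C_0}(\bar x(0))\times\{0\}.$$
*For almost all $(t,z)\in Q$, the value $\bar u(t,z)$ minimizes over all $v\in\mathbb U$ the function*
$$\mathcal H(t,z,v)=\lambda\,l(t,z,\bar x,v)+\alpha(t,z,v)|D\bar x|^{r-2}D\bar x\cdot Dp-f(t,z,v)\cdot p.$$

*Proof* The first two assertions are (12) and (iii) of Theorem 3.5. For every control $v$, the Cauchy–Schwarz inequality gives
$$\|f_v(t)\|_{t,*}\le c\big(\|D\bar x(t)\|_{L^r}^{r/2}+\|f_1(t)\|_{L^2}\big).$$
The right side lies in $L^2(T)$. Together with H(l), this shows that every control belongs to $\mathcal S$.

Apply (15) with $\eta=0$ to the control that equals a fixed $v\in\mathbb U$ on a measurable set $E\subseteq Q$ and equals $\bar u$ elsewhere. We obtain
$$\int_E\big(\mathcal H(t,z,v)-\mathcal H(t,z,\bar u)\big)dz\,dt\ge0.$$
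Since $E$ is arbitrary, the integrand is nonnegative almost everywhere. It remains to let $v$ run through a countable dense subset of $\mathbb U$ and use continuity in $v$. *Q.E.D.*

Theorem 4.1 needs no regularity of $D\bar x$ beyond $L^r(Q)$, and no assumption on the set where $D\bar x$ vanishes.
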